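# Odd Blocks and the Limits of the Greenwave: Optimal Traffic Light Control on Planar Street Maps near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Liu, Borst and Walid proved that the greenwave, under which no vehicle stops after its first light, is optimal for an avenue with cross streets in a fluid traffic model. We ask how far this extends to other street maps. We keep their zero travel times and straight-through traffic, and consider planar maps of two-way streets with a common arrival rate $1/3\le\lambda<1/2$ and a common yellow time. The obstruction is a block with an odd number of corners. For $\lambda$ above a threshold that depends on the map, the minimum average queue over all policies is exactly $G[(1-\lambda)m+\tau]$. Here $m$ is the number of streets, $G$ is the shortest stable green time, and $\tau$ is the cost of a minimum matching of the odd faces of the map. An optimal policy can then be computed in polynomial time. The distance from the threshold to capacity has the best possible order in a corner parameter of the map. Near capacity, one diagonal avenue almost triples the optimal queue of a large grid. On an $n\times n$ grid with a full family of diagonals, the optimal queue is $O(n)$ for $\lambda<1/3$ and $\Theta(n^2)$ for $\lambda>1/3$. For one-way streets the analogous formula fails: near capacity, a triangle admits a policy that beats every common-cycle plan.

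## I. Introduction

Traffic lights are coordinated so that a platoon released by one light can pass the following ones without stopping. Zhu, Liu, Borst and Walid [1] observed such greenwaves in policies learned on a grid, and they explained the observation with a theorem. In a fluid model of a one-way avenue with identical cross streets, and under a load condition, switching all lights together is optimal among all policies, periodic or not.

This explanation uses a special feature of the grid: its streets fall into two classes, and every crossing involves one street of each class. A diagonal avenue destroys this feature, because three mutually crossing streets cannot take turns in two phases. The resulting loss is not obvious. A controller could use three phases, give different lights different cycles, move the conflict around the map, or never repeat itself. Some of these ideas do help at lower loads or on one-way streets.

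In this paper, we show that none of them helps on two-way streets near capacity, and we compute the loss exactly. Throughout, traffic is a deterministic fluid with zero travel times and no turns. All streams have rate $\lambda$, and all yellow periods have the same length. The contributions are as follows.

- **An exact optimum.** To a planar map we attach a matching cost $\tau$ and a corner number $\kappa$, which is at most the number of intersections. Suppose that $\lambda\ge1/3$ and $30\kappa(1-2\lambda)\le1$. Then an optimal policy switches all lights together and interrupts the greenwave on exactly $\tau$ links (Theorem 1).
- **The load range.** For $\lambda\ge 1/3$, a lower bound proportional to $\tau$ holds whenever $\kappa(1-2\lambda)<1$. We construct maps on which no such bound holds once $\kappa(1-2\lambda)>1$ (Theorem 2). Hence only the constant 30 can be improved in the condition for exactness.
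- **One-way streets.** Odd blocks still force queues, but the formula fails. On a cyclically oriented triangle, unequal greens beat every common-cycle plan by a factor that tends to $15/14$ at capacity (Theorem 3).

Section II reviews related works, and Section III describes the model. Section IV gives the policy and the theorems. Section V evaluates them on explicit maps, and Section VI concludes. The proofs of Theorems 1 and 3 are in the appendix.

## II. Related Works

### A. Traffic Light Coordination

Classical methods optimize over periodic plans. Morgan and Little [2] maximize the bandwidth of a two-way arterial using offsets of zero or half a cycle. Little [3] and Gartner, Little and Gabbay [4] treat networks by integer programming, with constraints on the offsets around each loop. Bavarez and Newell [5] study delay in a fluid model of a one-way street, and find that some lights can profit from a fraction of the common cycle. Panaggio et al. [6] analyze the conflict between the two directions of one street. Friedman, Mark and Gartner [7] construct uninterrupted flows on two-way grids.

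The closest result is the appendix of [1], whose lower bound covers all policies. It assumes an avenue rate $\lambda_0$ and a cross rate $\lambda_1$ with $\lambda_0+2\lambda_1\ge1$ and $2\lambda_0+\lambda_1\ge1$. For equal rates this means $\lambda\ge1/3$. It bounds the queue where a stream enters the map, and Proposition 1 below is that bound. No bound on interior queues is needed in [1], because the greenwave leaves them empty.

### B. Frustration in Planar Graphs

Matching the odd faces of a plane graph is a standard technique. It solves planar maximum cut [8], ground states of planar spin glasses [9], and two-layer via minimization [10]. The last problem is essentially our static problem of choosing where to interrupt the greenwave. We also use the packing theorem for $\mathcal T$-cuts [11]–[13]. The periodic plan of Section V is a circular coloring, whose connection with traffic lights is well known [14].

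What we add is a lower bound on the queues around an odd cycle of streets that holds for arbitrary switching times and is exact despite the yellow periods. It shows that the static matching problem solves the dynamic control problem. We know of no earlier exact optimum over all policies for a class of signal networks in which interior queues are unavoidable.

## III. Model Description and Problem Formulation

### A. Model for the Street Map

A *street map* consists of $m\ge2$ simple polygonal arcs in the plane, called *streets*, with connected union. Streets meet only in finitely many proper crossings, and no point lies on three streets. The crossings are the *nodes*. The part of a street between consecutive nodes is a *link*. Nodes and links form a connected plane multigraph $H$, whose bounded faces are the *blocks*.

A closed walk in $H$ has a *corner* each time it changes street. It is *odd* if it has an odd number of corners. A face is odd if its boundary walk is odd. An odd cycle has at least three corners, because a street does not cross itself.

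### B. Model for Traffic Lights and Queues

Each node has two *gates*, one for each of its streets. Its light runs through *phases* that belong alternately to the two gates. A phase consists of a green of length $\ell\ge0$ followed by a yellow of fixed length $Y>0$. For a gate $u$, let $g_u(t)$ indicate that $u$ is green, and let $h_u(t)$ indicate that the current phase belongs to $u$.

Each street carries two *streams*, one in each direction. A stream enters at constant rate $\lambda\in(0,1/2)$ and follows its street to the end. It passes a gate only during green. It does so at rate 1 if it has a queue there, and otherwise at its inflow rate. Travel times are zero, storage is unlimited, and all queues start empty. The queue of a stream at its first node is its *entry queue*. Each of its other queues lies on the link leading to the node concerned.

These are the fluid dynamics of [1], with the two-way streets of its network model and with equal yellow and orange periods. Equal rates are natural here. If every node joins a street of rate $\lambda_0$ to one of rate $\lambda_1$, as in [1], then an odd cycle forces $\lambda_0=\lambda_1$.

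We write
$$
\varepsilon=1-2\lambda,\qquad P=\frac{Y}{\varepsilon},\qquad G=P-Y=2\lambda P,\qquad U=2P .
$$
Thus $U$ is the shortest stable cycle, and $G=\lambda U$ is its green time.

### C. Objective Function for Optimization

A *policy* specifies the initial states of the lights and the lengths of all greens. The system is deterministic, so this covers adaptive controllers. The cost of a policy is
$$
J=\limsup_{T\to\infty}\frac1T\int_0^T(\text{total queue at time }t)\,dt ,
$$
and $J^*$ is the infimum of $J$ over all policies.

## IV. The Seamed Greenwave Policy

### A. Seams and Odd Cycles

A *selection* chooses one of the two streets at each node. A link is a *seam* if its street is chosen at exactly one of its two ends. Let $\tau$ be the minimum number of seams of a selection.

**Lemma 1.**

(a) Every odd cycle contains a seam of every selection.

(b) The number $\tau$ is the minimum cost of a perfect matching of the odd faces, including the outer face if it is odd. The cost of a pair is its distance in the dual graph. In particular, $\tau=0$ if and only if no block is odd. An optimal selection can be found in polynomial time.

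(c) There is a list of $2\tau$ odd cycles, with repetition allowed, that uses each link at most twice.

The *corner number* $\kappa$ is the least $k$ for which the cycles in (c) can all be chosen with at most $k$ corners. We put $\kappa=0$ if $\tau=0$.

The *seamed greenwave* fixes a selection with $\tau$ seams. All lights switch together, every green has length $G$, and each node starts with its selected street. A platoon waits half a cycle at each seam and passes all other links without stopping. For $\tau=0$ this is the greenwave of [1].

### B. Optimality of the Seamed Greenwave

**Theorem 1.** Let $1/3\le\lambda<1/2$. For every street map,
$$
(1-\lambda)Gm+P\,(1-\kappa\varepsilon)_+^2\,\tau\;\le\;J^*\;\le\;(1-\lambda)Gm+G\tau . \tag{1}
$$
The right side is the cost of the seamed greenwave. If $30\kappa\varepsilon\le1$, then this policy is optimal:
$$
J^*=G\,[(1-\lambda)m+\tau]. \tag{2}
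$$

So the greenwave remains optimal on every map without odd blocks. If there is an odd block and $\kappa\varepsilon<1$, the proof shows that every policy of finite cost keeps a positive average queue on the links. In that range the seamed greenwave is within a factor $(1-\kappa\varepsilon)^{-2}$ of optimal.

**Theorem 2.** For every odd $k\ge3$ there is a sequence of maps with $m=\kappa=k$ and $\tau\to\infty$ on which $J^*$ stays bounded for each fixed $\varepsilon>1/k$.

Thus the point $\kappa\varepsilon=1$, at which the $\tau$ term of the lower bound vanishes, cannot be moved. Also, 30 cannot be replaced by any constant below 1.

### C. One-Way Streets

Suppose now that each street carries only one of its two streams, and let $J^*_\to$ be the optimal cost. In a *common-cycle plan*, all lights have the same period and two phases per period. The period, splits and offsets are arbitrary.

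**Theorem 3.** Let $1/3\le\lambda<1/2$.

(a) For every map and every choice of directions,
$$
\tfrac12(1-\lambda)Gm+\tfrac14P(1-\kappa\varepsilon)_+^2\,\tau\;\le\;J^*_\to\;\le\;\tfrac12G\,[(1-\lambda)m+\tau].
$$

(b) Let three streets form a cyclically oriented triangle. As $\varepsilon\to0$, some policy has cost $(\tfrac7{12}+O(\varepsilon))U$. Every common-cycle plan has cost at least $(\tfrac58-O(\varepsilon))U$.

The seamed greenwave is a common-cycle plan, so the upper bound in (a) is not always the optimum.

## V. Performance Evaluation

We compute $\tau$ with the following certificate. Suppose that a map has $t$ link-disjoint odd cycles with at most $k$ corners each, and a selection with $t$ seams. Then $\tau=t$ by Lemma 1(a), and $\kappa\le k$ by listing each cycle twice.

### A. A Plan for Lower Loads

Let $k\ge3$ be odd and let $\varepsilon>1/k$. Suppose that the streets can be colored by $\mathbb Z_k$ so that the colors of crossing streets differ by $\pm1$. We claim that
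$$
J^*\le 2m\lambda Z,\qquad\text{where } Z=\frac{2Y}{\varepsilon-1/k}. \tag{3}
$$

Put $\theta=(k-1)Z/(2k)$, so that $\theta=\lambda Z+Y\le Z/2$. Reserve the interval $[c\theta,\,c\theta+\lambda Z]$ modulo $Z$ for color $c$. This is well defined, because $k\theta$ is a multiple of $Z$. At each node, the two reserved intervals are separated by gaps of length at least $Y$. They therefore extend to a valid schedule.

During its reserved interval, a street is green at all its nodes. The total backlog of each of its streams then decreases at rate $1-\lambda$ whenever it is positive. At other times it grows at rate at most $\lambda$. Hence it never exceeds $\lambda(1-\lambda)Z$, which proves (3).

### B. Diagonal Avenues in a Grid Road Network

Let $n\ge2$. Take the streets $x=i$ and $y=j$ for $1\le i,j\le n$. Add any set of diagonals $x+y=l+\frac12$ with integer $2\le l\le2n-1$, and clip all streets to $[\frac34,n+\frac14]^2$.

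Each diagonal link cuts a triangle off a grid cell, and these triangles are link-disjoint. Select the horizontal street wherever there is one, and the diagonal at all other nodes. The seams are then exactly the diagonal links. So $\tau$ is the number of diagonal links, and $\kappa\le3$. For $89/180\le\lambda<1/2$ and every $n$, formula (2) gives the following values.

| Map | $m$ | $\tau$ | $J^*/G$ |
|---|---|---|---|
| Grid | $2n$ | $0$ | $2n(1-\lambda)$ |
| One diagonal, $l=n$ | $2n+1$ | $2n-3$ | $(2n+1)(1-\lambda)+2n-3$ |
| All diagonals | $4n-2$ | $2(n-1)^2$ | $(4n-2)(1-\lambda)+2(n-1)^2$ |

As $n\to\infty$, one diagonal multiplies the optimal queue by $(2-\lambda)/(1-\lambda)$, which exceeds $2.97$ in this range.

With all diagonals, (1) gives $J^*=\Theta(n^2)$ for every fixed $\lambda\in(1/3,1/2)$. Coloring the streets by direction and applying (3) gives $J^*=O(n)$ for every fixed $\lambda<1/3$. The transition occurs exactly at the boundary of the load range of [1].

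### C. Ring Networks

*Proof of Theorem 2.* Take $r$ closely nested regular $k$-gons with parallel sides. Extend the sides slightly, so that adjacent bundles of $r$ parallel segments cross in an $r\times r$ grid. Join the segments of each bundle by U-turns at alternating ends to form one street. Number the streets $1,\dots,k$ around the ring.

The polygons are $r$ link-disjoint odd cycles with $k$ corners. Select streets $2,4,\dots,k-1$ at all their nodes, and select street 1 where it crosses street $k$. The seams are the $r$ links of street 1 that join its two grids. Hence $\tau=r$ and $\kappa\le k$.

The streets along any odd cycle form an odd closed walk on the ring $\mathbb Z_k$, so the cycle has at least $k$ corners. Thus $\kappa=k$. For $\varepsilon>1/k$, the bound (3) applies and does not depend on $r$. ∎

## VI. Conclusion

In the fluid model with equal rates and two-way streets, the greenwave theorem extends to all planar maps without odd blocks. Near capacity, odd blocks add exactly $G\tau$ to the optimal queue, and no adaptive or aperiodic policy can reduce this amount.

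Two gaps remain. We have not determined $J^*$ for $1/30<\kappa\varepsilon<1$, where we prove only (1). For one-way streets, our bounds on the coefficient of $\tau$ differ by a factor that tends to 2 at capacity.

## Appendix

We first prove Lemma 1. We then derive the stability condition and lower bounds on the queues, and prove Theorems 1 and 3.

### A. Seams and Odd Cycles

For an even set $\mathcal T$ of vertices in a connected graph, a *$\mathcal T$-join* is an edge set whose odd-degree vertices are exactly $\mathcal T$. A *$\mathcal T$-cut* is a cut with an odd number of vertices of $\mathcal T$ on each side. Equivalently, it is a cut that meets a $\mathcal T$-join in an odd number of edges. We use two published facts [11]–[13].

- The minimum size of a $\mathcal T$-join equals the minimum cost of a perfect matching of $\mathcal T$ under graph distance. A minimum $\mathcal T$-join can be found in polynomial time.
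- If this minimum is $t$, there is a list of $2t$ $\mathcal T$-cuts that uses each edge at most twice.

*Proof of Lemma 1.* Fix a selection and follow a closed walk. At each end of each link, record whether the street of that link is selected there. The record changes along a link exactly when the link is a seam. It changes at a node exactly when the walk has a corner. Hence the number of seams traversed has the same parity as the number of corners. This proves (a).

Applied to face boundaries, this shows that every seam set is a $\mathcal T$-join of the dual graph $H^*$, where $\mathcal T$ is the set of odd faces. Changing the selection on a set of nodes changes the seam set by the corresponding cut of $H$. The cuts of $H$ are exactly the edge sets with all degrees even in $H^*$. So the seam sets are exactly the $\mathcal T$-joins, and (b) follows from the first fact.

Each $\mathcal T$-cut of $H^*$ is a disjoint union of minimal cuts, one of which contains an odd number of seams. A minimal cut of $H^*$ is a cycle of $H$, and this cycle is odd by the parity rule. So (c) follows from the second fact. ∎

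### B. Stability Condition

Fix a policy with $J<\infty$. There are arbitrarily large times $T$ at which the total queue is at most $J+1$. From now on, $T\to\infty$ through such times. The terms $O(1)$ and $o(1)$ may depend on everything except $T$. By time $T$, each stream has passed $\lambda T-O(1)$ through each of its gates.

Let $n_v$ be the number of phases of node $v$ contained in $[0,T]$, and define the *slack*
$$S_v=\varepsilon T-Yn_v .$$
If a stream passes gate $u$ at rate $d(t)$, its *waste* there during an interval is the integral of $g_u-d\ge0$. Let $W_v$ be the total waste of the four streams at $v$ during $[0,T]$.

**Lemma 2.** Summing over the phases of $v$ contained in $[0,T]$,
$$
\sum(\ell+Y)=T+O(1),\qquad \sum(\ell-G)=\frac{S_v}{\varepsilon}+O(1),\qquad W_v=2S_v+O(1).
$$
In particular, $S_v\ge-O(1)$ and $n_v\le T/P+O(1)$.

*Proof.* The phase in progress at time $T$ blocks a stream, whose backlog grows at rate $\lambda$. So this phase began at time $T-O(1)$, which gives the first identity. Subtracting $Pn_v=T-S_v/\varepsilon$ gives the second.

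The total green time at $v$ is $T-Yn_v+O(1)=2\lambda T+S_v+O(1)$. Each green is offered to two streams, and the four streams use $4\lambda T-O(1)$ in total. This gives the third identity. The last claims follow from $W_v\ge0$. ∎

### C. Queue Evolution

The first bound is that of [1]. We include a short proof.

**Proposition 1.** If $\lambda\ge1/3$, every entry queue $Q$ satisfies
$$\int_0^TQ\ge\Big(\tfrac12(1-\lambda)G-o(1)\Big)T .$$

*Proof.* Let $g$ be the green indicator of the entry gate, and let $v$ be its node. Since $(Q^2/2)'=Q(\lambda-g)$, we have
$$(1-\lambda)\int_0^TQ=\int_0^TQ(1-g)-O(1).$$

A non-green interval of length $\rho$ contributes at least $\lambda\rho^2/2$ to the integral on the right. There are at most $(n_v+6)/2$ such intervals in $[0,T]$. They contain all yellows and all greens of the other gate, so their total length is at least $\lambda T+Yn_v-O(1)$. Put $y=(n_v+6)/T$. By Cauchy–Schwarz,
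$$\frac1T\int_0^TQ(1-g)\ge(1-o(1))\,\frac{\lambda(\lambda+Yy)^2}{y}.$$

The fraction is decreasing for $y\le\lambda/Y$. By Lemma 2, $y\le1/P+o(1)$, and $1/P=\varepsilon/Y\le\lambda/Y$. At $y=1/P$ the fraction equals $\lambda P(1-\lambda)^2=\frac12G(1-\lambda)^2$. Dividing by $1-\lambda$ gives the claim. ∎

Now let $C$ be an odd cycle with corners $v_1,\dots,v_k$ in order, and put $v_{k+1}=v_1$. *Side* $i$ is the part of $C$ from $v_i$ to $v_{i+1}$. It lies on one street and has a gate at each end. Let $M_C(t)$ be the total fluid on the links of $C$.

The *alternating orientation* directs side $i$ from $v_i$ to $v_{i+1}$ for odd $i$, and backwards for even $i$. Both sides point away from each of the *sources* $v_3,v_5,\dots,v_k$. Both sides point toward each of the *sinks* $v_2,v_4,\dots,v_{k-1}$. At $v_1$, side 1 points away and side $k$ points in.

**Proposition 2.** $\displaystyle\int_0^TM_C\ge P(1-k\varepsilon)_+^2\,T-O(1)$.

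*Proof.* On each side, mark the stream that follows the alternating orientation. Let $V(t)$ be the total marked fluid on the sides. Let $a_j(t)\in[0,1]$ be the combined flow rate at $v_j$ of the two marked streams there, and put $b=\sum_{j=1}^k(1-a_j)$. Then $\int_0^Tb=k\varepsilon T+O(1)$, and
$$
V'=\pm a_1+\sum_{\text{sources}}a_j-\sum_{\text{sinks}}a_j . \tag{4}
$$
The sign is $+$ during phases of the gate of side 1 at $v_1$, and $-$ during the other phases of $v_1$. There are equally many sources and sinks. So $V'\ge1-b$ in the first case, and $V'\le-(1-b)$ in the second.

For a phase $I$ of $v_1$, put $x_I=(|I|-\int_Ib)_+$. Since $V\ge0$, integrating from the appropriate end of $I$ gives $\int_IV\ge x_I^2/2$. We have $\sum_Ix_I\ge(1-k\varepsilon)T-O(1)$, and there are at most $T/P+O(1)$ phases. By Cauchy–Schwarz,
$$\int_0^TV\ge\tfrac12P(1-k\varepsilon)_+^2T-O(1).$$

The unmarked streams satisfy the same bound, because reversing all sides only exchanges sources with sinks and reverses the sign of $a_1$ in (4). Adding the two bounds proves the claim. ∎

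### D. Optimality of the Seamed Greenwave Policy

Proposition 2 treats every yellow as a loss, so it is not exact. We now show that a cycle holds at least $\ell$ vehicles throughout a phase with green length $\ell$, up to two errors. One error comes from waste and the other from irregular greens. Both will be paid for by the cost of departing from the shortest cycle.

**Lemma 3.** Let a side have end gates $u,w$, and let $M(t)$ be the fluid on it in both directions. Let $K$ be an interval, and let $W$ be the total waste at $u$ and $w$ during $K$. For all $t,t_0,t_1\in K$,
$$\int_{t_0}^{t_1}(g_u-g_w)\le M(t)+W .$$

*Proof.* Let $\Phi'=g_u-g_w$. Let $Q^+$ be the fluid on the side that travels from $u$ to $w$, and let $Q^-$ be the fluid that travels back. Write $W=W^++W^-$ accordingly. The variation of $Q^+-\Phi$ on $K$ is at most $W^+$, and that of $Q^-+\Phi$ is at most $W^-$. Since queues are nonnegative,
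$$\Phi(t)-\Phi(t_0)\le Q^+(t)+W^+,\qquad \Phi(t_1)-\Phi(t)\le Q^-(t)+W^- .$$
Add these inequalities. ∎

Fix a phase $I=[\alpha,\beta]$ of a corner, with green length $\ell$ and $\alpha\ge Y$. Its *window* is $K=[\alpha-Y,\beta]$, which has length $\ell+2Y$. A green $[s,e]$ of any gate is *inner* if $\alpha-Y<s\le e<\beta$. For an ordered pair of gates $u,w$, put
$$
B=\int_I(h_u-h_w),\qquad \omega=\max_{[t_0,t_1]\subseteq K}\int_{t_0}^{t_1}(g_u-g_w)\ \ge0 .
$$

**Lemma 4.**

(a) If $u$ has $\nu$ inner greens, then $B\le\omega+\nu Y$.

(b) Suppose that $u$ has an inner green $[s,e]$, and that no other phase of $u$ overlaps $I$ in positive length. Then either $B\le\omega$, or both $\omega\ge e-s$ and $B\le\omega+Y$.

*Proof.* (a) We may assume that no phase of $w$ contains $I$, since otherwise $B\le0$. For a phase with green $[s,e]$, put
$$p=|[s,e+Y]\cap I|,\qquad q=|[s,e]\cap K| .$$
If $s\le\alpha-Y$ or $e\ge\beta$, then $p\le q$. Otherwise the green is inner and $p\le q+Y$. Hence $\int_Ih_u\le\int_Kg_u+\nu Y$.

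A phase of $w$ has $s\ge\alpha$ or $e+Y\le\beta$. In the first case $q=|[s,e]\cap I|\le p$. In the second case $q=|[s+Y,e+Y]\cap I|\le p$. Hence $\int_Ih_w\ge\int_Kg_w$. Subtracting gives (a).

(b) The hypothesis gives $B\le\int_s^{e+Y}(1-h_w)$. If $g_w=0$ almost everywhere on $[s,e]$, then $\omega\ge e-s$ and $B\le e-s+Y\le\omega+Y$.

Otherwise, let $t^*$ be the essential supremum of the times in $[s,e]$ at which $w$ is green. Then $h_w=1$ on $(t^*,t^*+Y)$, so $\int_s^{e+Y}h_w\ge\int_s^eg_w+Y$. Therefore $B\le\int_s^e(g_u-g_w)\le\omega$. ∎

Number the corners of $C$ so that $I$ belongs to the gate of side 1 at $v_1$. This determines the *sources of $I$*. Call a green *short* if its length is less than $2G/3$, and *long* if its length is at least $4G/3$. Let $\sigma(I)$ be the number of short inner greens at the sources of $I$. Let $W(I)$ be the total waste at all corners during $K$.

**Lemma 5.** Let $\lambda\ge1/3$. For all $t\in I$ we have $M_C(t)\ge\ell-W(I)-E(I)$, where
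$$
E(I)=\begin{cases}2Y\sigma(I),&\ell<4G/3,\\ Y\sigma(I)+kY\ell/G,&\ell\ge4G/3.\end{cases}
$$

*Proof.* Let $u_i$ and $w_i$ be the tail and head gates of side $i$ in the alternating orientation. Define $B_i$ and $\omega_i$ for this pair, and put $\Omega=\sum_i\omega_i$. By Lemma 3, it suffices to show that $\Omega\ge\ell-E(I)$.

The two indicators $h$ at a node sum to 1. The contributions of the sources and sinks therefore cancel, and $\sum_i(h_{u_i}-h_{w_i})=1$ on $I$. Thus
$$
\sum_iB_i=\ell+Y. \tag{5}
$$
The tails are $u_1$ and the two gates of each source. The only inner green of $u_1$ is the green of $I$.

*Case $\ell\ge4G/3$.* The number of non-short inner greens at a node is at most
$$\frac{\ell+3Y}{2G/3+Y}\le\frac{2\ell}{G},$$
where we used $\ell\ge4G/3$ and $G\ge Y$. There are $(k-1)/2$ sources. By Lemma 4(a) and (5),
$$\ell+Y\le\Omega+Y+Y\sigma(I)+kY\ell/G .$$

*Case $\ell<4G/3$.* We may assume that $\Omega<\ell$. Since $|K|<4G/3+2Y$, the window cannot contain two non-short greens and two yellows of one node. We bound the sides in three groups.

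1. For side 1, Lemma 4(b) applies. Since $\omega_1<\ell$, it gives $B_1\le\omega_1$.

2. Consider a source with $j\ge1$ short inner greens. It has at most one non-short inner green, because three inner greens enclose two yellows. By Lemma 4(a), its two sides together have $\sum(B_i-\omega_i)\le(j+1)Y\le2jY$.

3. Consider a tail $u_i$ at a source without short inner greens. If $u_i$ has no inner green, then $B_i\le\omega_i$ by Lemma 4(a). If it has one, then no other phase of $u_i$ overlaps $I$. Otherwise the intervening green of the other gate would be inner, and $K$ would contain two non-short greens and two yellows. By Lemma 4(b), either $B_i\le\omega_i$, or $\omega_i\ge2G/3$ and $B_i\le\omega_i+Y$. The second alternative is needed for at most one side in total, because $\Omega<4G/3$.

Summing over the sides and using (5) gives $\ell+Y\le\Omega+2Y\sigma(I)+Y$. ∎

**Proposition 3.** If $30k\varepsilon\le1$, then $\displaystyle\int_0^TM_C\ge GT-O(1)$.

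*Proof.* The hypothesis says that $30kY\le G+Y$. Hence
$$kY\le G/29,\qquad Y\le G/87 .$$
Put $c(\ell)=\min(\ell,3G)+Y$. Since $M_C\ge0$ and $c(\ell)\le|I|$, Lemma 5 gives
$$
\int_IM_C\ \ge\ G(\ell+Y)+P(\ell-G)+\psi(\ell)-c(\ell)W(I)-c(\ell)E(I). \tag{6}
$$
Here the first three terms add up to $c(\ell)\ell$, with
$$
\psi(\ell)=\begin{cases}(\ell-G)^2,&\ell\le3G,\\ G\ell+G^2,&\ell\ge3G.\end{cases}
$$
The function $\psi$ is nonnegative. It is at least $G^2/9$ for a short green, and at least $\ell\min(\ell,3G)/16$ for a long green.

Sum (6) over all phases of all $k$ corners whose windows lie in $[0,T]$. The left side is at most $k\int_0^TM_C$. By Lemma 2, the first two terms on the right contribute
$$kGT+\frac{P}{\varepsilon}\sum_jS_{v_j}-O(1).$$
It remains to pay for three losses.

*Waste.* Almost every instant lies in at most two windows of each corner, and $c(\ell)\le3P$. By Lemma 2, the terms $c(\ell)W(I)$ total at most $12kP\sum_jS_{v_j}+O(1)$. The slack term pays for them up to $O(1)$, because $1/\varepsilon\ge30k$ and $S_{v_j}\ge-O(1)$.

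*Long greens.* For a long green,
$$c(\ell)\,\frac{kY\ell}{G}\le\frac{88}{87\cdot29}\,\ell\min(\ell,3G)\le\psi(\ell).$$
So each long green pays for its own loss.

*Short greens.* Fix a short green at a corner $v'$, and let $v$ be another corner. The two gates of $v$ number the corners in opposite directions. Since $k$ is odd, $v'$ is a source for the phases of only one of these gates. The windows of one gate have disjoint interiors. So the short green is counted in $\sigma(I)$ for at most one phase $I$ of $v$.

It is then charged at most $\max\{2Y(4G/3+Y),\,Y(3G+Y)\}=Y(3G+Y)$. Its total charge over all $v$ is at most
$$kY(3G+Y)\le\frac{3+1/87}{29}\,G^2<\frac{G^2}{9}.$$
This is paid by the term $\psi$ of its own phase. At most two charged greens per corner belong to phases omitted from the sum, and they cost $O(1)$.

Hence $k\int_0^TM_C\ge kGT-O(1)$. ∎

*Proof of Theorem 1.* Under the seamed greenwave, after a finite transient, each entry queue rises from 0 to $\lambda(1-\lambda)U$ and empties exactly at the end of its green. Its average is $(1-\lambda)G/2$, and it releases a platoon at rate 1 throughout the green. This platoon passes a non-seam link immediately and waits for time $P$ on a seam. A seam therefore holds $\lambda P=G/2$ on average in each direction. The total cost is $(1-\lambda)Gm+G\tau$.

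Conversely, take any policy with $J<\infty$. By Proposition 1, the $2m$ entry queues contribute at least $(1-\lambda)Gm$. Take a list of $2\tau$ odd cycles as in Lemma 1(c), each with at most $\kappa$ corners. At all times, the fluid on the links is at least $\frac12\sum_CM_C$. Proposition 2 now gives the lower bound in (1). If $30\kappa\varepsilon\le1$, Proposition 3 gives (2). ∎

### E. One-Way Streets

*Proof of Theorem 3(a).* The seamed greenwave gives the upper bound. Lemma 2 still holds, now with $W_v=S_v+O(1)$, and Proposition 1 is unchanged.

In the proof of Proposition 2, use the only stream on each side. Count its fluid in $V$ with sign $+$ if it follows the alternating orientation, and with sign $-$ otherwise. Equation (4) is unchanged, and $|V|\le M_C$. For a phase $I=[\alpha,\beta]$ and $0\le s\le x_I/2$, it gives
$$|V(\alpha+s)|+|V(\beta-s)|\ge x_I-2s .$$
Hence $\int_IM_C\ge x_I^2/4$, and so $\int_0^TM_C\ge\frac14P(1-k\varepsilon)_+^2T-O(1)$. Conclude with Lemma 1(c) as before. ∎

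*Proof of Theorem 3(b).* Let street $i$ pass first $v_i$ and then $v_{i+1}$, with indices modulo 3. Let $h_i$ indicate that the phase at $v_i$ belongs to street $i$. Let $Q_i$ be the queue on the link of street $i$.

*The policy.* Divide a period $2U$ into six slots of length $\delta=U/3$, and set
$$h_1=100110,\qquad h_2=101001,\qquad h_3=011010 .$$
Each maximal cyclic run of equal symbols is one phase. Every gate has two phases per period, so its green time per period is $U-2Y=2\lambda U$.

First consider the same slots with no yellows and arrival rate $1/2$. From the second period on, the entry queue of street 1 takes the values $\frac\delta2(1,0,1,2,1,0,1)$ at the slot boundaries and is linear in between. Its average is $5\delta/12$. Also $Q_1'=h_1+h_2-1$, which equals $1,-1,0,0,0,0$ on the six slots. So $Q_1$ has average $\delta/6$. The other streets are time shifts of this one. The total cost is
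$$3\Big(\frac{5}{12}+\frac16\Big)\delta=\frac{7U}{12}.$$

Now restore the yellows and the rate $\lambda$. At each gate, cumulative green time minus $\lambda t$ is periodic, and it differs from its idealized version by $O(Y)$ uniformly in $t$. Each queue is obtained from these functions by at most two applications of the one-sided reflection map, which is Lipschitz in the supremum norm. So the cost changes by $O(Y)=O(\varepsilon U)$.

*Common-cycle plans.* Consider such a plan with finite cost and period $Z$. Each green has length at least $\lambda Z$. Hence $Z\ge U$, and each phase has length between $\lambda Z$ and $(1-\lambda)Z$.

Let $\bar h_i$ be the square wave that equals 1 for time $Z/2$ from each start of a phase of street $i$ at $v_i$. Let $\Phi_i'=\bar h_i+\bar h_{i+1}-1$. Flows are bounded by the phase indicators, and each node passes $2\lambda T-O(1)$ in total. Therefore
$$\int_0^T|Q_i'-\Phi_i'|=O(\varepsilon T)+O(1),$$
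where the constant in $O(\varepsilon T)$ is absolute.

The function $\Phi_i(t)+\Phi_i(t+Z/2)$ is constant. So $\Phi_i$ has period $Z$, and the mean of $\Phi_i-\min\Phi_i$ is half its oscillation. Comparing $Q_i\ge0$ with $\Phi_i$ on each period shows that the average of $Q_i$ is at least $\frac12\operatorname{osc}\Phi_i-O(\varepsilon Z)$.

Finally, $(\Phi_1-\Phi_2+\Phi_3)'=2\bar h_1-1$, so $\sum_i\operatorname{osc}\Phi_i\ge Z/2$. For small $\varepsilon$, the links thus contribute at least $(\frac14-O(\varepsilon))U$. By Proposition 1, the three entry queues contribute at least $\frac38(1-\varepsilon^2)U$. The total is at least $(\frac58-O(\varepsilon))U$. ∎

## References

[1] M. Zhu, X.-Y. Liu, S. Borst, and A. Walid, "Deep reinforcement learning for traffic light control in intelligent transportation systems," arXiv:2302.03669, 2023.

[2] J. T. Morgan and J. D. C. Little, "Synchronizing traffic signals for maximal bandwidth," *Operations Research*, vol. 12, 1964.

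[3] J. D. C. Little, "The synchronization of traffic signals by mixed-integer linear programming," *Operations Research*, vol. 14, 1966.

[4] N. H. Gartner, J. D. C. Little, and H. Gabbay, "Optimization of traffic signal settings by mixed-integer linear programming," *Transportation Science*, vol. 9, 1975.

[5] E. Bavarez and G. F. Newell, "Traffic signal synchronization on a one-way street," *Transportation Science*, vol. 1, 1967.

[6] M. J. Panaggio, B. J. Ottino-Löffler, P. Hu, and D. M. Abrams, "Symmetry breaking in optimal timing of traffic signals on an idealized two-way street," *Physical Review E*, vol. 88, 032801, 2013.

[7] M. H. Friedman, B. L. Mark, and N. H. Gartner, "Uninterrupted maximum flow on signalized traffic networks," arXiv:2404.16592, 2024.

[8] F. Hadlock, "Finding a maximum cut of a planar graph in polynomial time," *SIAM Journal on Computing*, vol. 4, 1975.

[9] I. Bieche, R. Maynard, R. Rammal, and J. P. Uhry, "On the ground states of the frustration model of a spin glass by a matching method of graph theory," *Journal of Physics A*, vol. 13, 1980.

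[10] R.-W. Chen, Y. Kajitani, and S.-P. Chan, "A graph-theoretic via minimization algorithm for two-layer printed circuit boards," *IEEE Transactions on Circuits and Systems*, vol. 30, 1983.

[11] J. Edmonds and E. L. Johnson, "Matching, Euler tours and the Chinese postman," *Mathematical Programming*, vol. 5, 1973.

[12] L. Lovász, "2-matchings and 2-covers of hypergraphs," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 26, 1975.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, ch. 29. Springer, 2003.

[14] X. Zhu, "Circular chromatic number: a survey," *Discrete Mathematics*, vol. 229, 2001.
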